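# A Short Proof That Edge Preselection Finds Markov Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Searching for a causal graph is easier once most candidate edges have been ruled out. Stable Differentiable Causal Discovery (SDCD) rules them out by fitting a sparse predictor of each variable from all the others. Its correctness theorem says that these predictors select exactly the Markov boundaries. But the existing proof imports the theory of Markov boundaries and analyzes a separate divergence for every set of predictors. In this paper, we give a short, self-contained proof based on one observation: a limit of functions that ignore a variable also ignores it. The proof covers approximate optimizers as well as exact ones. We then identify the exact range of valid penalties, and show by example that two looser readings of the theorem are false.

## 1 Introduction

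Causal discovery aims to learn a directed acyclic graph (DAG) from observations and experiments. The space of DAGs is very large, so many methods prune edges before searching it. The pruning must keep every true edge and should keep few others.

The SDCD method of Nazaret, Hong, Azizi and Blei (2024) prunes in its first stage, by maximizing a penalized likelihood with no acyclicity constraint. Their Theorem 4.2 states that, with infinite data and a small penalty, this stage selects the parents, children and co-parents of each variable. This is the correctness guarantee of the method, and it is the theorem we reprove. (Their separate stability guarantee for the spectral constraint already has a three-line proof.)

Our argument is as follows. The true conditional distribution of a variable uses exactly its Markov boundary $B$. A model that competes with the truth must fit almost perfectly, so it must use all of $B$. It then cannot afford any other variable.

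This paper contributes:

- A three-step proof of the theorem, whose only analytic tools are $\log t\le t-1$ and monotone convergence.
- A slightly stronger conclusion, which tolerates optimization error, together with the exact range of valid penalties.
- Two examples that settle how the hypotheses must be read.

**Related Work.** Nazaret et al. (2024, Appendix A.5) compare $B$ with every other set $T$. They split a Kullback–Leibler (KL) divergence through the conditional $p^*(x_j\mid x_T)$ and minimize a ratio over $T$. They finish with a case analysis that invokes the minimality of the Markov boundary. Das et al. (2026) adapt this argument to time series and retain its set-by-set gaps. These are the closest proofs we know.

A related literature describes the Markov boundary as a minimal optimal set of predictors (Tsamardinos and Aliferis, 2003; Strobl and Visweswaran, 2015) or as a minimizer of conditional entropy (Nguyen et al., 2026). Those statements concern one distribution and no penalty, and they rely on Markov boundary theory to identify the set in the graph. Penalized conditional likelihood is also an established way to select neighborhoods in Markov random fields (Ji and Seymour, 1996; Csiszár and Talata, 2006).

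Our ingredients are classical. Step 1 is the "total conditioning" description of the boundary (Tsamardinos and Aliferis, 2003; Pellet and Elisseeff, 2008), which we prove directly. Step 2 combines the textbook proof of Gibbs' inequality with the summable-error device from the Riesz–Fischer theorem. Our contribution is to use them in place of the comparison over sets. Table 1 lists what this removes.

| Ingredient | Nazaret et al. | This proof |
|---|---|---|
| Structure and minimality theorem for Markov boundaries | cited | not needed |
| Conditionals $p^*(x_j\mid x_T)$ for all sets $T$ | used | not needed |
| Splitting a KL divergence through these conditionals | used | not needed |
| Minimum of a ratio over all sets | used | not needed |
| Final step | case analysis on the gap | one count |

**Table 1:** Ingredients of the two proofs. One limit argument replaces the three middle rows.

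## 2 Background and Notations

This section fixes the setting, which is that of Nazaret et al. (2024, Appendix A.5).

### 2.1 Causal Models

**Distributions.** Let $G^*$ be a DAG on $V=\{1,\dots,d\}$. Regime $k$ intervenes on a set $I_k\subseteq V$, with $I_0=\varnothing$, and supplies a proportion $\pi_k$ of the data. Its density is

$$p^*(x;k)=\prod_{l\notin I_k}p_l^*(x_l\mid x_{\mathrm{pa}_l};0)\prod_{l\in I_k}p_l^*(x_l;k).\tag{1}$$

Densities and "almost everywhere" (a.e.) refer to a product of $\sigma$-finite measures, such as Lebesgue or counting measures. We write $\mathbb E_k$ for expectation in regime $k$.

**Faithfulness.** A path is *open* given a set $Z$ if each collider on it is in $Z$ or has a descendant in $Z$, and no other interior node is in $Z$. A distribution is *faithful* to $G^*$ if any two variables outside $Z$ that are joined by such a path are dependent given $x_Z$.

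**Markov boundary.** Stage 1 solves a separate problem at each node, so we fix a node $j$ throughout. Its Markov boundary in $G^*$ is

$$B=\big(\mathrm{pa}_j\cup\mathrm{ch}_j\cup\mathrm{pa}_{\mathrm{ch}_j}\big)\setminus\{j\}.$$

### 2.2 Edge Preselection

**Model class.** From now on, $k$ ranges over the regimes with $\pi_k>0$ and $j\notin I_k$. The true and modeled conditional densities of $x_j$ are

$$f_k(x)=\frac{p^*(x;k)}{\int p^*(x;k)\,dx_j},\qquad q_k^\theta(x)=p_j(x_j\mid x_{-j};\theta,k).$$

A function *ignores* $x_i$ if it equals a function of $x_{-i}$ a.e. The set of candidate parents $\mathrm{pa}(\theta)$ consists of the $i\neq j$ such that some $q_k^\theta$ does not ignore $x_i$.

**Objective.** With infinite data, stage 1 maximizes $\sum_k\pi_k\mathbb E_k[\log q_k^\theta]-\lambda|\mathrm{pa}(\theta)|$. As in the original proof, we subtract the constant $\sum_k\pi_k\mathbb E_k[\log f_k]$. Stage 1 then minimizes

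$$L(\theta)=R(\theta)+\lambda|\mathrm{pa}(\theta)|,\qquad R(\theta)=\sum_k\pi_k\,\mathbb E_k\Big[\log\frac{f_k}{q_k^\theta}\Big].\tag{2}$$

The score of a set $S\subseteq V\setminus\{j\}$ is $\psi(S)=-\inf\{L(\theta):\mathrm{pa}(\theta)=S\}$, with $\inf\varnothing=\infty$. The infimum need not be attained.

**Assumptions.**

- **(A1)** There is observational data: $\pi_0>0$.
- **(A2)** The model class contains the truth: some $\theta^*$ has $q_k^{\theta^*}=f_k$ for all $k$.
- **(A3)** The distribution $p^*(\cdot\,;0)$ is faithful to $G^*$.
- **(A4)** All true and modeled densities are strictly positive.

These are the assumptions used in the original proof; Section 3.2 discusses the wording of (A2). That proof also takes expected log-likelihoods to be finite, so that the constant above can be subtracted. We need finiteness for nothing else, since (2) is always defined in $[0,\infty]$.

## 3 Correctness of Edge Preselection

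We first state the guarantee and then examine its hypotheses.

### 3.1 Theoretical guarantees

**Theorem 3.1.** *Assume (A1)–(A4). For all small enough $\lambda>0$, the minimum of $L$ is $\lambda|B|$, and*

$$L(\theta)<\min L+\lambda\quad\Longrightarrow\quad \mathrm{pa}(\theta)=B.$$

*In particular, $\psi(B)\ge\psi(S)+\lambda$ for every $S\ne B$, so stage 1 selects exactly the Markov boundary of $j$.*

The complete proof is in Appendix A.1. There are finitely many nodes, so one small $\lambda$ serves all of them. This gives Theorem 4.2 of Nazaret et al. (2024). It also shows that an optimization error below $\lambda$ does not change the selected set.

The proof does not compute how small $\lambda$ must be. The next result does, and it confirms that no part of the original range is lost. Write $\rho(S)=\inf\{R(\theta):\mathrm{pa}(\theta)=S\}$.

**Corollary 3.2.** *Assume (A1)–(A4) and $\lambda>0$. Then $B$ is the unique maximizer of $\psi$ if and only if*

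$$\lambda<\lambda^*:=\min_{|S|<|B|}\frac{\rho(S)}{|B|-|S|},$$

*where $\lambda^*=\infty$ if $B$ is empty. This range contains the range allowed in the original proof.*

Appendix A.2 gives the proof.

### 3.2 Scope of the assumptions

The wording of Nazaret et al. differs from their proof in two places.

First, their main text displays an objective with one conditional shared by all regimes. Their proof lets the conditional depend on $k$, as we do.

Second, their list of assumptions asks the model class to express $p^*$. Their proof uses this to obtain a model at zero KL divergence from each $f_k$, which is (A2). One could instead read it as asking only for the causal factors in (1).

In both places we follow their proof, because the other reading makes the theorem false.

**Proposition 3.3.** *There are causal models satisfying (A1), (A3) and (A4), with finite expected log-likelihoods and with model classes containing the true causal conditionals, in which the following failures occur for every $\lambda>0$.*

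1. *With an unrestricted conditional shared by all regimes, stage 1 discards a true parent.*
2. *With observational data and Gaussian conditionals having arbitrary mean and variance functions, stage 1 discards a true child.*

The examples are in Appendix A.3.

**Remark 3.4.** Theorem 3.1 does cover a shared conditional whenever it satisfies (A2). If no child of $j$ is intervened on, then all the $f_k$ coincide, and it suffices that the model class contains $f_0$.

## 4 Conclusion

Edge preselection finds the Markov boundary because a nearly exact model must use every variable that the true conditional uses, and the penalty leaves no room for more. This argument gives a short proof of the SDCD guarantee from first principles. Like the original, it concerns infinite data and an edge-count penalty. Finite samples and the $\ell_1$ relaxation used in practice need a separate analysis.

## A Theoretical Results

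### A.1 Proof of Theorem 3.1

**Step 1: the truth uses exactly $B$.** In the ratio defining $f_k$, the factors of (1) that do not involve $x_j$ cancel. The remaining factors belong to $j$ or its children, so $f_k$ is a function of $(x_j,x_B)$.

Conversely, each $i\in B$ is joined to $j$ by an edge or by a path $i\to c\leftarrow j$. Either is open given $V\setminus\{i,j\}$. By faithfulness, $x_i$ and $x_j$ are dependent given the other variables. That is,

$$f_0\text{ ignores no }x_i\text{ with }i\in B.\tag{3}$$

Hence $\mathrm{pa}(\theta^*)=B$ and $L(\theta^*)=\lambda|B|$.

**Step 2: a good fit uses all of $B$.** Let $\varphi(t)=t-1-\log t$. This function decreases strictly to $\varphi(1)=0$ and then increases strictly. Since $\mathbb E_k[q_k^\theta/f_k]=\int q_k^\theta(x)\,p^*(x_{-j};k)\,dx=1$, we have

$$R(\theta)=\sum_k\pi_k\,\mathbb E_k\big[\varphi(q_k^\theta/f_k)\big]\ge0.\tag{4}$$

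We claim that for some $\delta>0$, every $\theta$ with $R(\theta)<\delta$ has $\mathrm{pa}(\theta)\supseteq B$.

Suppose not. As $B$ is finite, there are one $i\in B$ and models $\theta_1,\theta_2,\dots$ with $i\notin\mathrm{pa}(\theta_n)$ and $R(\theta_n)\le2^{-n}$. By (4) and monotone convergence,

$$\pi_0\,\mathbb E_0\Big[\sum_{n\ge1}\varphi(q_0^{\theta_n}/f_0)\Big]\le1.$$

Since $\pi_0$ and $p^*(\cdot\,;0)$ are positive, the series is finite a.e. Its terms therefore tend to $0$, so $q_0^{\theta_n}\to f_0$ a.e. Each $q_0^{\theta_n}$ is a.e. a function of $x_{-i}$, and hence so is the limit $f_0$. This contradicts (3).

**Step 3: count.** Let $0<\lambda\le\delta/(|B|+1)$, and suppose that

$$L(\theta)=R(\theta)+\lambda|\mathrm{pa}(\theta)|<\lambda(|B|+1).$$

Both summands are nonnegative, so $R(\theta)<\delta$ and $|\mathrm{pa}(\theta)|\le|B|$. By Step 2, $\mathrm{pa}(\theta)=B$. It follows that no $\theta$ has $L(\theta)<\lambda|B|$, and $\theta^*$ attains this value. ∎

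**Remark A.1.** The proof does not depend on the convention for candidate parents. They may be read from regime $0$ alone, since (3) and the limit in Step 2 use only that regime. The score of $S$ may also be defined from the infimum of $R(\theta)+\lambda|S|$ over $\mathrm{pa}(\theta)\subseteq S$. Step 3 then gives $B\subseteq\mathrm{pa}(\theta)\subseteq S$ and $|S|\le|B|$, so again $S=B$.

**Remark A.2.** Step 1 shows that $f_0$ is a function of $(x_j,x_T)$ exactly when $T\supseteq B$. So $B$ is also the Markov boundary in the probabilistic sense: the unique minimal set that makes $x_j$ independent of the remaining variables.

### A.2 Proof of Corollary 3.2

Since $\rho(B)=0$,

$$\psi(B)-\psi(S)=\rho(S)+\lambda(|S|-|B|).$$

This is positive if $|S|>|B|$. It is also positive if $|S|=|B|$ and $S\neq B$, because then $\rho(S)\ge\delta$ by Step 2. It is positive for all smaller sets exactly when $\lambda<\lambda^*$.

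It remains to compare thresholds. For this purpose only, we use the splitting from the original proof. Put $g_S=p^*(x_j\mid x_S;0)$ and $\eta(S)=\pi_0\mathbb E_0[\log(f_0/g_S)]$. Nazaret et al. require $\lambda<1$, and $\lambda<\eta(S)/(|B|-|S|)$ whenever $|S|<|B|$ and $\eta(S)>0$.

Let $|S|<|B|$. As in (4), $\eta(S)=\pi_0\mathbb E_0[\varphi(g_S/f_0)]$, which is positive by (3). If $\mathrm{pa}(\theta)=S$, then $q_0^\theta$ is a.e. a function of $(x_j,x_S)$, by Fubini's theorem applied to one ignored coordinate at a time. Thus $\mathbb E_0[q_0^\theta/g_S]=1$, and

$$R(\theta)\ge\pi_0\,\mathbb E_0\Big[\log\frac{f_0}{q_0^\theta}\Big]=\eta(S)+\pi_0\,\mathbb E_0\big[\varphi(q_0^\theta/g_S)\big]\ge\eta(S).$$

So $\rho(S)\ge\eta(S)$, and every $\lambda$ they allow is below $\lambda^*$. ∎

### A.3 Proof of Proposition 3.3

**Shared conditional.** Let $x\in\{-1,1\}^3$, let $G^*$ have edges $1\to2$, $1\to3$ and $2\to3$, and set

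$$p^*(x;0)=\tfrac18\Big(1+\tfrac1{16}x_1x_2+\tfrac12x_1x_3+\tfrac12x_2x_3\Big).$$

This density is positive, and it factorizes over $G^*$ because the graph is complete. The covariances of the pairs $(1,2)$, $(1,3)$, $(2,3)$ are $\frac1{16},\frac12,\frac12$. Given the remaining variable, they are $-\frac3{16},\frac{15}{32},\frac{15}{32}$. None vanishes, so the distribution is faithful.

Let regime $1$ replace $x_3$ by a fair sign, so that $p^*(x;1)=\frac18(1+\frac1{16}x_1x_2)$. Take $\pi_0=\pi_1=\frac12$ and $j=2$. A shared conditional is scored against the mixture

$$\tfrac12p^*(x;0)+\tfrac12p^*(x;1)=\tfrac18\big(1+\tfrac14x_1x_3\big)\big(1+\tfrac14x_2x_3\big).$$

By the identity (4) for this mixture, the unique likelihood maximizer is its conditional $\frac12(1+\frac14x_2x_3)$, which has one candidate parent. Any conditional that uses $x_1$ has a lower likelihood and at least the same penalty. So stage 1 discards the parent $1$.

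**Gaussian conditionals.** Choose $0<a<1<b$ with $ae^{-a^2/2}=be^{-b^2/2}$. Let $G^*$ be $1\to2$, with

$$x_1\sim\mathcal N(0,1),\qquad x_2\mid x_1\sim\mathcal N(z,1),\qquad z=\mathbf 1\{a<|x_1|<b\}.$$

Both causal conditionals are in the model class. The joint density is positive and has finite expected logarithm. It is faithful, because $x_1$ and $x_2$ are dependent.

By symmetry, $\mathbb E[x_1\mid z]=0$. The function $(t^2-1)e^{-t^2/2}$ has antiderivative $-te^{-t^2/2}$, so the choice of $a$ and $b$ gives $\mathbb E[x_1^2\mid z]=1$. Since $x_1$ and $x_2$ are independent given $z$, we get $\mathbb E[x_1\mid x_2]=0$ and $\mathbb E[x_1^2\mid x_2]=1$.

The Gaussian with the highest expected log-likelihood matches these two moments. For $j=1$ it is therefore $\mathcal N(0,1)$, which ignores $x_2$ and pays no penalty. So stage 1 selects $\varnothing$, although $B=\{2\}$. ∎
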